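# Revenue Management under Any Random Utility Model with Loyal Share β: The Approximation Threshold Is 2β/(1+β²)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assortment optimization when an arbitrary random utility model is mixed with independent demand. We assume that each product keeps at least a fraction $\beta$ of its stand-alone demand when all products are offered. This holds, for example, when independent demand supplies a fraction $\beta$ of every product's stand-alone demand. Given an oracle for the choice probabilities, one submodular minimization yields an assortment that earns at least $2\beta/(1+\beta^2)$ of the optimal expected revenue. The loss is of order $(1-\beta)^2$, whereas revenue-ordered assortments can lose $1-\beta$. For each fixed rational $\beta\in(0,1)$, a better constant would approximate vertex cover within a factor below two, which a recent preprint shows to be NP-hard. We obtain the same guarantee for the choice-based linear program of network revenue management, using nested assortments. For finite mixtures of multinomial logit and independent demand models, it comes from a linear program of polynomial size. We prove unconditionally that no polynomial-size linear relaxation of the achievable sales has a better worst-case constant. Finally, the threshold falls to $\beta$ under a cardinality constraint, and also, in the oracle model, when random utility is weakened to regularity.

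**Keywords:** Assortment optimization, random utility, independent demand, network revenue management, hardness of approximation.

## 1. Introduction

Revenue management has two traditional descriptions of demand. Under independent demand, customers never substitute, and choosing an assortment is trivial. Under a general random utility model, customers can substitute in almost any pattern, and the optimal revenue from $n$ products is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$ (Aouad et al. 2018). The usual way to reconcile realism with computation is to restrict the *pattern* of substitution, as the multinomial logit (MNL) model does.

Cao, Rusmevichientong and Topaloglu (2020) study a market with one independent demand segment and one MNL segment. They solve its assortment problem with a linear program (LP), derive a compact LP with nested solutions for network revenue management, and ask what happens when independent demand is mixed with other choice models. Their own experiments make this question pressing, because the simulated customers who substitute follow general preference lists.

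We answer the question, in the worst-case sense, for the whole class of random utility models. We leave the pattern of substitution unrestricted and bound only its *amount*. A model is *$\beta$-loyal* if every product sells at least $\beta$ times as much in the full assortment as it does alone. Offering everything then earns a fraction $\beta$ of the optimum. We show that the best fraction attainable in polynomial time is

$$
\alpha(\beta)=\frac{2\beta}{1+\beta^2}=1-\frac{(1-\beta)^2}{1+\beta^2}.
$$

As $\beta$ approaches one, the entire first-order effect of substitution can therefore be optimized efficiently, whatever its pattern. Intractability begins at the second order.

**Main Contributions:** Unless stated otherwise, the results concern $\beta$-loyal random utility models given by an oracle for their choice probabilities.

*Assortment Optimization.* One submodular minimization produces two nested assortments, the better of which earns $\alpha(\beta)$ of the optimum (Theorem 3.3). The algorithm needs neither $\beta$ nor a representation of the utilities. A product-by-product version of the guarantee holds for every random utility model.

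*Computational Complexity.* For fixed rational $\beta\in(0,1)$, any constant above $\alpha(\beta)$ would give an approximation factor below two for vertex cover (Theorem 4.3). This holds even for explicit mixtures of MNL and independent demand models. Our reduction is unconditional. NP-hardness follows from the vertex cover theorem of OpenAI (2026), previously known under the Unique Games Conjecture (Khot and Regev 2008).

*Cardinality Constraints and Regular Models.* With a cardinality constraint, the threshold is exactly $\beta$ unless P = NP (Theorem 5.1). It is also $\beta$ for regular choice models accessed through polynomially many queries (Theorem 5.2). Thus, the improvement to $\alpha(\beta)$ depends on more than the fact that products are substitutes.

*Network Revenue Management.* In polynomial time, we find a solution of the choice-based LP that uses nested assortments and earns $\alpha(\beta)$ of the optimum (Theorem 7.2). For any finite mixture of MNL and independent demand models, the relaxation that we solve has polynomial size (Theorem 6.2). No polynomial-size linear relaxation of the achievable sales has a better worst-case constant (Theorem 8.1).

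**Related Literature:** The results of Cao et al. (2020) are exact and need no loyalty assumption, but they allow only one MNL segment. Two MNL segments already make the problem NP-hard (Rusmevichientong et al. 2014), and with many segments it is hard to approximate (Désir et al. 2022).

For general choice models, Berbeglia and Joret (2020) give tight guarantees for revenue-ordered assortments. Gallego and Berbeglia (2022) bound the optimal revenue using first-choice and last-choice probabilities, whose ratio is our loyalty parameter. Their unconstrained heuristic is also revenue ordered. Both analyses apply to all regular models. By Theorem 5.2, no efficient oracle algorithm for that class can guarantee a constant above $\beta$. To our knowledge, $\beta$ was also the best guarantee available for $\beta$-loyal random utility models.

Our relaxation is an instance of roof duality (Hammer et al. 1984), in the submodular form described by Kolmogorov (2012). Doubling the variables and then symmetrizing a solution are ideas from that literature. For explicit preference lists, the relaxation is essentially the LP that Feldman et al. (2019) round to obtain guarantees in terms of list length. Chen et al. (2022) also round a half-integral LP, for a multivariate logit model. Our lower bounds use the encoding of graphs by geometrically scaled demands due to Aouad et al. (2018) and Désir et al. (2022). The new ingredients are a rounding inequality that exploits loyalty and a construction that matches it for every $\beta$.

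The choice-based LP is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Exact compact versions are known for particular models (Gallego et al. 2015, Feldman and Topaloglu 2017, Cao et al. 2020). Our formulation for logit segments borrows the use of pairwise variables from the last of these papers. Our procedure for removing excess sales is related to sub-assortment sampling (Goyal et al. 2020, Feng et al. 2024).

**Organization:** Section 2 defines the model. Sections 3 and 4 give the algorithm and the matching hardness result. Section 5 treats cardinality constraints and regular models. Sections 6, 7 and 8 give the network LP, its rounding, and the lower bound on LP size. Section 9 concludes.

## 2. Problem Formulation

Let $N=\{1,\ldots,n\}$ index the products, and let $r_j\ge0$ be the revenue of product $j$. In a *random utility model*, a customer draws a random strict ranking of the products and the no-purchase option, and takes the best available alternative. Let $P_j(S)$ be the probability that she buys $j$ from assortment $S$, with $P_j(S)=0$ for $j\notin S$. We want to solve

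$$
z^*=\max_{S\subseteq N}R(S),\qquad R(S)=\sum_{j\in S}r_jP_j(S). \tag{Assortment}
$$

An oracle returns the rational vector $P(S)$ for any $S$. Polynomial time refers to $n$ and the encoding lengths of the data and the oracle's answers.

**Definition 2.1 (Loyalty)** *For $\beta\in(0,1]$, a choice model is $\beta$-loyal if $P_j(N)\ge\beta P_j(\{j\})$ for all $j\in N$.*

The condition can be checked with $n+1$ queries. Two kinds of markets satisfy it.

First, suppose that with probability $\theta_j$ a customer will buy only product $j$, and that the other customers follow any random utility model. This mixture is again a random utility model. It is $\beta$-loyal whenever

$$
\theta_j\ge\beta P_j(\{j\})\qquad\forall j\in N. \tag{1}
$$

A condition on the total size of the independent segment would not suffice. That segment could want only a product with zero revenue, leaving the general problem intact.

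Second, an MNL segment with weights $v_i\ge0$ buys $j\in S$ with probability $v_j/(1+\sum_{i\in S}v_i)$. If its no-purchase probability under $N$ is at least $\beta$, then $P_j(N)\ge\beta v_j\ge\beta P_j(\{j\})$. Any mixture of such segments is $\beta$-loyal. For example, if no segment buys with probability above 20%, our guarantee exceeds 97.5%, regardless of the number of segments.

| Guarantee from offering everything, $\beta$ | 0.25 | 0.50 | 0.70 | 0.80 | 0.90 |
|---|---|---|---|---|---|
| Threshold $\alpha(\beta)$ | 0.471 | 0.800 | 0.940 | 0.976 | 0.994 |

**Table 1** The threshold at several loyalty levels.

We write $p_j(S)=P_j(S\cup\{j\})$ for the demand for $j$ when it competes with $S$. Let $E_j$ be the event that $j$ is ranked above the no-purchase option, and let $H_j$ be the random set of products ranked above $j$. Then

$$
p_j(S)=\mathbb P(E_j,\ H_j\cap S=\varnothing). \tag{2}
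$$

In particular, $p_j(S)$ is nonincreasing in $S$.

## 3. Assortment Optimization

An assortment determines both which products can sell and which products compete with them. We relax the problem by using two assortments, each of which supplies the competition for the other. For $A,B\subseteq N$, define

$$
F_j(A,B)=\tfrac12\big[\mathbf 1(j\in B)\,p_j(A)+\mathbf 1(j\in A)\,p_j(B)\big],\qquad F(A,B)=\sum_{j\in N}r_jF_j(A,B).
$$

Since $F(S,S)=R(S)$, the maximum of $F$ is at least $z^*$. The next lemma shows that this maximum is easy to find.

**Lemma 3.1 (Nested Maximizer)** *Under any random utility model, a maximizer $(A,B)$ of $F$ with $A\subseteq B$ can be found in strongly polynomial time.*

*Proof:* We first show that

$$
F(A\cap A',B\cup B')+F(A\cup A',B\cap B')\ge F(A,B)+F(A',B'). \tag{3}
$$

By (2), $F$ is a nonnegative combination of indicators of families of the forms

$$
\{(A,B):j\in B,\ H\cap A=\varnothing\}\quad\text{and}\quad\{(A,B):j\in A,\ H\cap B=\varnothing\}.
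$$

Consider a family of the first form. If it contains at least one of $(A,B)$ and $(A',B')$, it contains $(A\cap A',B\cup B')$. If it contains both, it also contains $(A\cup A',B\cap B')$. Its indicator therefore satisfies (3). The second form is symmetric, so (3) holds.

By (3), the function $(A,C)\mapsto-F(A,N\setminus C)$ is submodular on the disjoint union of two copies of $N$. Each evaluation takes at most $2n$ queries, and a submodular function can be minimized in strongly polynomial time from evaluations (Schrijver 2000). This gives a maximizer $(A,B)$ of $F$. Since $F$ is symmetric, $(B,A)$ is also a maximizer. Applying (3) to these two pairs shows that $(A\cap B,A\cup B)$ is a maximizer. ■

Offering $A$ or $B$ with equal probability reproduces $F_j(A,B)$ except when $j\in B\setminus A$. Such a product can fall short by a fraction $1-\beta$. We repair this by moving probability of order $1-\beta$ toward $B$. The products in $A$ lose only a fraction $1-\beta$ of their sales on the probability that is moved, so the remaining error is of second order.

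To make this precise, let $\beta_j=P_j(N)/P_j(\{j\})$, with $\beta_j=1$ if the denominator is zero.

**Lemma 3.2 (Rounding)** *For $A\subseteq B$, $\kappa\in(0,1]$ and $j\in N$,*

$$
P_j(B)+\kappa^2P_j(A)\ge2\min\{\beta_j,\kappa\}\,F_j(A,B).
$$

*Proof:* Let $c=\min\{\beta_j,\kappa\}$, $a=p_j(A)$ and $b=p_j(B)$. Monotonicity gives $b\ge p_j(N)=\beta_jp_j(\varnothing)\ge ca$. If $j\notin B$, both sides of the claim are zero. If $j\in B\setminus A$, the claim is $b\ge ca$. If $j\in A$, it follows from

$$
b+\kappa^2a-c(a+b)\ \ge\ b+c^2a-c(a+b)=(1-c)(b-ca)\ \ge\ 0.\qquad■
$$

**Theorem 3.3 (Performance Guarantee)**

*(a) Under a $\beta$-loyal random utility model, the pair in Lemma 3.1 satisfies $\max\{R(A),R(B)\}\ge\alpha(\beta)\,z^*$.*

*(b) Under any random utility model and for any rational $\kappa\in(0,1]$, we can find in polynomial time an assortment $\hat S$ with*

$$
R(\hat S)\ \ge\ \max_{S\subseteq N}\sum_{j\in S}\frac{2\min\{\beta_j,\kappa\}}{1+\kappa^2}\,r_jP_j(S).
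$$

*Proof:* For (a), apply Lemma 3.2 with $\kappa=\beta$, multiply by $r_j$, and sum over $j$. We obtain

$$
(1+\beta^2)\max\{R(A),R(B)\}\ \ge\ R(B)+\beta^2R(A)\ \ge\ 2\beta F(A,B)\ \ge\ 2\beta z^*.
$$

For (b), apply Lemma 3.1 with revenues $r_j\min\{\beta_j,\kappa\}$, and call the resulting function $\tilde F$. For every $S$, Lemma 3.2 gives $R(B)+\kappa^2R(A)\ge2\tilde F(A,B)\ge2\tilde F(S,S)$. Take $\hat S$ to be the better of $A$ and $B$. ■

By part (b), products with low loyalty weaken the guarantee only in proportion to the revenue they contribute to an optimal assortment.

## 4. Computational Complexity

Fix a rational $\beta\in(0,1)$ and write $\epsilon=1-\beta$. We begin with a family of choice models that we use several times.

Take a rational $\eta\in(0,1/4]$ and a set $K(k)\subseteq\{1,\ldots,k-1\}$ for each product $k$. We say that $k$ is *blocked* in $S$ if $K(k)\cap S\ne\varnothing$. The *blocking model* has the following customers.

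- The independent demand for product $k$ is $\theta_k=\beta\eta^k/(1-\eta)$.
- MNL segment $k$ has probability $\epsilon\eta^k$. It gives weight $1/\eta$ to product $k$, weight $1/\eta^2$ to each product in $K(k)$, and weight zero to the others.

These probabilities sum to at most $\eta/(1-\eta)^2<1$. The remaining customers buy nothing. For fixed $\eta$, the model has encoding length polynomial in $n$.

**Lemma 4.1 (Blocking Model)** *The blocking model satisfies (1), so it is $\beta$-loyal. For all $k\in S$,*

$$
\big|\eta^{-k}P_k(S)-\beta-\epsilon\,\mathbf 1(k\text{ is not blocked in }S)\big|\le3\eta.
$$

*Proof:* Only segments $l\ge k$ can buy $k$. Hence $P_k(\{k\})\le\theta_k+\epsilon\eta^k/(1-\eta)=\theta_k/\beta$, which is (1).

The independent demand and the segments $l>k$ together contribute between $\beta$ and $\beta+\eta/(1-\eta)\le\beta+2\eta$ to $\eta^{-k}P_k(S)$. A customer of segment $k$ buys $k$ with probability $1/(1+\eta)\ge1-\eta$ if $k$ is not blocked, and with probability at most $\eta$ otherwise. ■

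**Revenue-Ordered Assortments:** The lemma shows that the standard heuristic can lose the full fraction $1-\beta$. Take $n=2h$, $K(2u-1)=\varnothing$ and $K(2u)=\{2u-1\}$, with revenues $r_{2u-1}=2\eta^{2-2u}$ and $r_{2u}=\eta^{-2u}$. Revenues increase with the index, so a revenue-ordered assortment contains at most one unblocked even product. It earns at most $(\beta+7\eta)h+1$, while the even products alone earn at least $(1-3\eta)h$. The ratio tends to $\beta$ as $h\to\infty$ and $\eta\to0$.

**Encoding a Graph:** Consider a graph with vertices $V=\{1,\ldots,h\}$ and weights $\omega_u\ge0$. Vertex $u$ has a *basic* product $2u-1$ and a *premium* product $2u$. Set

$$
K(2u-1)=\{2u'-1:u'<u,\ u'\text{ is adjacent to }u\},\qquad K(2u)=\{2u-1\},
$$

$$
r_{2u-1}=\epsilon\,\omega_u\,\eta^{-(2u-1)},\qquad r_{2u}=\beta\,\omega_u\,\eta^{-2u}.
$$

With these revenues, the independent demand for a basic product pays, up to terms of order $\eta$, exactly for the premium sales that it displaces. Only unblocked basic products make a net gain. Note that the choice model does not depend on $\omega$.

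Let $I(S)$ be the set of vertices whose basic products are offered and unblocked in $S$. This is an independent set of the graph. For $s\in\mathbb R^{2h}$ and $z\in[0,1]^V$, consider the inequalities

$$
\eta^{-(2u-1)}s_{2u-1}\ge z_u-3\eta,\qquad \eta^{-2u}s_{2u}\ge1-\epsilon z_u-3\eta\qquad\forall u\in V. \tag{4}
$$

**Lemma 4.2 (Revenue of a Graph Instance)**

*(a) Every assortment satisfies $R(S)\le(\beta+3\eta)\,\omega(V)+\epsilon^2\omega(I(S))$.*

*(b) If $z$ is the indicator of an independent set, then (4) holds with $s=P(S)$ for some $S$.*

*(c) If (4) holds, then $r\cdot s\ge(\beta-3\eta)\,\omega(V)+\epsilon^2\,\omega\cdot z$.*

*Proof:* For (a), the errors in Lemma 4.1 contribute at most $3\eta(\epsilon+\beta)\omega_u=3\eta\omega_u$ for vertex $u$. Apart from these errors, vertex $u$ earns at most $\beta\omega_u$ if its basic product is absent. If its basic product is offered, it earns at most

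$$
\omega_u\big[\epsilon\big(\beta+\epsilon\mathbf 1(u\in I(S))\big)+\beta^2\big]=\omega_u\big[\beta+\epsilon^2\mathbf 1(u\in I(S))\big].
$$

For (b), offer all premium products and the basic products of the independent set, and apply Lemma 4.1. Part (c) follows from $\epsilon z_u+\beta(1-\epsilon z_u)=\beta+\epsilon^2z_u$. ■

Per unit of total weight, a negligible independent set gives revenue about $\beta$. An independent set with half the weight gives about $\beta+\epsilon^2/2=(1+\beta^2)/2$. The ratio of these two numbers is $\alpha(\beta)$.

**Theorem 4.3 (Complexity)** *Fix rationals $\beta\in(0,1)$ and $\delta\in(0,1-\alpha(\beta)]$. Suppose that a polynomial-time algorithm earns at least $(\alpha(\beta)+\delta)z^*$ under every explicitly given mixture of MNL and independent demand models satisfying (1). Then minimum vertex cover has a polynomial-time approximation with factor $2/(1+\delta/4)$.*

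*Proof:* By Nemhauser and Trotter (1975), an approximation factor for vertex cover holds on all graphs once it holds on graphs whose minimum cover contains at least half the vertices. So let the minimum cover have size $\tau\ge h/2$. Build the graph instance with unit weights and $\eta=\delta/48$. Let $\hat S$ be the algorithm's output, and return the cover $V\setminus I(\hat S)$.

If $\tau\ge(1/2+\delta/8)h$, this cover has size at most $h\le2\tau/(1+\delta/4)$.

Otherwise, there is an independent set of size at least $(1/2-\delta/8)h$. Parts (b) and (c) of Lemma 4.2 give $z^*\ge h\big((1+\beta^2)/2-3\delta/16\big)$. Since $\alpha(\beta)+\delta\le1$,

$$
R(\hat S)\ \ge\ h\Big(\beta+\frac\delta2-\frac{3\delta}{16}\Big)=h\Big(\beta+\frac{5\delta}{16}\Big).
$$

Part (a) gives $R(\hat S)\le h(\beta+\delta/16)+|I(\hat S)|$. Hence $|I(\hat S)|\ge\delta h/4$, and the cover has size at most $(1-\delta/4)h\le2\tau/(1+\delta/4)$. ■

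The preprint of OpenAI (2026) proves that minimum vertex cover on unweighted graphs is NP-hard to approximate within any fixed factor below two. With that theorem, every constant above $\alpha(\beta)$ is NP-hard to attain. Without it, the same conclusion holds under the Unique Games Conjecture by Khot and Regev (2008).

## 5. Cardinality Constraints and Regular Choice Models

We now identify two changes to the problem that remove the improvement from $\beta$ to $\alpha(\beta)$. The first is a limit on the size of the assortment.

**Theorem 5.1 (Cardinality Constraint)** *Under a $\beta$-loyal random utility model and the constraint $|S|\le C$, offering the $C$ products with the largest values of $r_jP_j(\{j\})$ earns at least $\beta$ times the optimum. For fixed rational $\beta\in(0,1)$, every larger constant is NP-hard to attain, even under mixtures of MNL and independent demand models satisfying (1).*

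*Proof:* Let $W(S)=\sum_{j\in S}r_jP_j(\{j\})$. Then $\beta W(S)\le R(S)\le W(S)$, and the proposed assortment maximizes $W$. This proves the guarantee.

Suppose that an algorithm attains $\beta+\delta\le1$ for a rational $\delta>0$. Given a graph, form a blocking model with $\eta=\delta/12$ and one product per vertex. Let $K(u)$ be the lower-indexed neighbors of $u$, and let $r_u=\eta^{-u}$. Run the algorithm for every $C$.

When $C$ is the size of a maximum independent set, Lemma 4.1 shows that the optimum is at least $(1-3\eta)C$. The unblocked products in the output $\hat S$ form an independent set $I$, and

$$
(\beta+\delta-3\eta)C\ \le\ R(\hat S)\ \le\ (\beta+3\eta)C+|I|.
$$

Thus $|I|\ge\delta C/2$. Approximating maximum independent set within any constant is NP-hard (see Zuckerman 2007). ■

The second change is to the class of choice models. A model is *regular* if adding a product never raises the probability of an existing alternative, including no purchase. Offering $N$ earns at least $\beta z^*$ under every $\beta$-loyal regular model.

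**Theorem 5.2 (Regular Models)** *Fix a rational $\beta\in(0,1)$. No randomized algorithm making polynomially many queries guarantees, in expectation, a constant fraction of $z^*$ above $\beta$ on all $\beta$-loyal regular models.*

*Proof:* Fix $\delta\in(0,1)$, and let $\eta=\beta/2$ and $\ell=\lceil\delta n\rceil$. For a hidden set $I\subseteq N$, write $S_{<k}=S\cap\{1,\ldots,k-1\}$ and define

$$
r_k=\eta^{-k},\qquad P_k(S)=\eta^k\big[\beta+(1-\beta)\,\mathbf 1(|S_{<k}|<\ell\ \text{ or }\ S_{<k}\subseteq I)\big]\quad\text{for }k\in S.
$$

These probabilities sum to at most one, satisfy $\beta$-loyalty, and do not increase when other products are added. Adding product $k$ brings at least $\beta\eta^k$ in purchases and removes at most $\sum_{l>k}\eta^l\le2\eta^{k+1}=\beta\eta^k$. The model is therefore regular.

Put each product in $I$ independently with probability $1-\delta$. Since $R(I)=|I|$, we have $\mathbb E[z^*]\ge(1-\delta)n$.

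Call $S$ *revealing* if $|S|\ge\ell$ and its $\ell$ lowest-indexed products all lie in $I$. A fixed $S$ is revealing with probability at most $e^{-\delta^2n}$. If $S$ is not revealing, then $P(S)$ is the same as for $I=\varnothing$, and $R(S)\le\beta n+\ell$.

Fix the random choices of an algorithm that makes at most $Q$ queries, and run it with $I=\varnothing$. With probability at least $1-(Q+1)e^{-\delta^2n}$, neither its queries nor its output are revealing for the random $I$. In that event, its run on the random $I$ is identical. Since revenue never exceeds $n$, its expected revenue is at most

$$
\beta n+\delta n+1+n(Q+1)e^{-\delta^2n}.
$$

For polynomial $Q$, its worst-case ratio is thus at most $(\beta+\delta)/(1-\delta)+o(1)$. As $\delta$ is arbitrary, the result follows. ■

## 6. Network Revenue Management

Suppose that $T$ customers arrive over a selling horizon and there are $m$ resources. Resource $q$ has capacity $c_q\ge0$, and a sale of product $j$ uses $a_{qj}\ge0$ units of it. With $w(S)$ denoting the frequency of assortment $S$, the standard deterministic approximation is

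$$
Z_{\mathrm C}=\max_{w\ge0}\Big\{T\sum_{S}R(S)w(S)\ :\ T\sum_S\sum_{j}a_{qj}P_j(S)w(S)\le c_q\ \ \forall q,\quad\sum_Sw(S)=1\Big\}. \tag{Choice-Based LP}
$$

With no resources, this is the Assortment problem, so the hardness in Section 4 applies to it.

To attain $\alpha(\beta)$, we use a continuous version of the relaxation in Section 3. For $x\in[0,1]^n$, define

$$
f_j(x)=\mathbb E\Big[\mathbf 1(E_j)\min\Big\{x_j,\ 1-\max_{i\in H_j}x_i\Big\}\Big],
$$

where a maximum over the empty set is zero. The variable $x_j$ represents how often $j$ is offered. Letting $s_j$ represent its sales per customer, we solve

$$
Z_{\mathrm S}=\max_{x\in[0,1]^n,\ s\ge0}\Big\{T\sum_jr_js_j\ :\ T\sum_ja_{qj}s_j\le c_q\ \ \forall q,\quad s_j\le f_j(x)\ \ \forall j\Big\}. \tag{Sales LP}
$$

The next lemma shows that this is an LP and that it depends only on the choice probabilities. Let $X(\xi)=\{i:x_i>\xi\}$.

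**Lemma 6.1 (Sales Bound)** *The function $f_j$ is a minimum of finitely many affine functions, and one that is tight at a given $x$ can be found with at most $n$ queries. Moreover,*

$$
f_j(x)=\int_0^1\mathbf 1(j\in X(\xi))\,p_j(X(1-\xi))\,d\xi. \tag{5}
$$

*Proof:* For a list $(i_1,\ldots,i_k)$ of distinct products other than $j$, let $L_l=\{i_1,\ldots,i_l\}$ and $L_0=\varnothing$. Consider the affine function

$$
p_j(L_k)\,x_j+\sum_{l=1}^k\big(p_j(L_{l-1})-p_j(L_l)\big)(1-x_{i_l}). \tag{6}
$$

By (2), it equals $\mathbb E[\mathbf 1(E_j)Y]$. Here $Y=1-x_i$ for the first listed product $i$ that lies in $H_j$, and $Y=x_j$ if there is none. We always have $Y\ge\min\{x_j,1-\max_{i\in H_j}x_i\}$. Equality holds if the list consists of the products $i\ne j$ with $x_i>1-x_j$, in nonincreasing order of $x_i$. This proves the first statement.

For (5), the same minimum is the length of the set of $\xi\in[0,1]$ such that $x_j>\xi$ and $H_j\cap X(1-\xi)=\varnothing$. Take expectations and use (2). ■

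**Theorem 6.2 (LP Formulation)** *Under any random utility model, $Z_{\mathrm S}\ge Z_{\mathrm C}$, and the Sales LP can be solved in polynomial time with the oracle. Under a mixture of independent demand and $g\ge1$ MNL segments, it has an explicit formulation with $O(gn^3+m)$ variables and constraints.*

*Proof:* Each $f_j$ is concave and equals $P_j(S)$ at the indicator vector $\mathbf 1_S$. Given a feasible $w$, the pair $x=\sum_Sw(S)\mathbf 1_S$ and $s=\sum_Sw(S)P(S)$ is therefore feasible for the Sales LP and has the same value. Lemma 6.1 supplies a separation routine, so the ellipsoid method solves the Sales LP in polynomial time (Grötschel et al. 1988).

For the explicit formulation, (5) shows that $f_j$ is the probability-weighted sum of the corresponding functions of the segments. Independent demand contributes $\theta_jx_j$. Fix a product $j$ and an MNL segment with weights $v$. Let $d_j=x_j$ and $d_i=1-x_i$ for $i\ne j$, and define

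$$
\zeta(t)=\int_0^t\frac{d\xi}{1+v_j+\sum_{i\ne j}v_i\mathbf 1(d_i<\xi)}.
$$

By (5), the function of this segment is $v_j\zeta(d_j)$. We claim that $\zeta(d_j)$ is the largest value of $z_j$ in the linear system

$$
(1+v_j)z_k+\sum_{i\ne j}v_iy_{ki}\le d_k\quad\forall k\in N,\qquad y_{ki}\ge z_k-z_i,\quad y_{ki}\ge0\quad\forall k\in N,\ i\ne j. \tag{7}
$$

Set $\bar z_k=\zeta(d_k)$ and

$$
\bar y_{ki}=(\bar z_k-\bar z_i)^+=\int_0^{d_k}\mathbf 1(d_i<\xi)\,\zeta'(\xi)\,d\xi.
$$

This solution is feasible and satisfies the first constraints in (7) with equality. For any other feasible solution, choose $k$ to maximize $z_k-\bar z_k$. Then $z_k-z_i\ge\bar z_k-\bar z_i$, so $y_{ki}\ge\bar y_{ki}$ for all $i\ne j$. Constraint $k$ now forces $z_k\le\bar z_k$. Hence $z\le\bar z$, which proves the claim.

Since $d$ is affine in $x$, one copy of (7) for each segment and product expresses the constraints $s_j\le f_j(x)$ linearly. Each copy has $O(n^2)$ variables and constraints. ■

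## 7. Recovering a Primal Solution

We turn a solution of the Sales LP into assortments in two steps. We first obtain enough sales of every product, and then remove the excess so that the capacities are respected.

Let $U$ be a random variable with density $2/(1+\beta^2)$ on $(0,1/2)$ and $2\beta^2/(1+\beta^2)$ on $(1/2,1)$.

**Lemma 7.1 (Level Sets)** *Under a $\beta$-loyal random utility model, $\mathbb E[P_j(X(U))]\ge\alpha(\beta)f_j(x)$ for every $x\in[0,1]^n$ and $j\in N$.*

*Proof:* For $\xi<1/2$, we have $X(1-\xi)\subseteq X(\xi)$. Lemma 3.2 with $\kappa=\beta$ gives

$$
\begin{aligned}
\mathbb E[P_j(X(U))]&=\frac2{1+\beta^2}\int_0^{1/2}\big[P_j(X(\xi))+\beta^2P_j(X(1-\xi))\big]\,d\xi\\
&\ge\alpha(\beta)\int_0^{1/2}2F_j\big(X(1-\xi),X(\xi)\big)\,d\xi.
\end{aligned}
$$

By (5), the last integral equals $f_j(x)$. ■

Now let $(x,s)$ be optimal for the Sales LP, and give product $j$ the quota $b^1_j=\alpha(\beta)s_j$. We offer each product until its quota is exhausted. That is, while $b^l\ne0$, set

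$$
S_l=\{j:b^l_j>0\},\qquad \hat w(S_l)=\min_{j\in S_l}\frac{b^l_j}{P_j(S_l)},\qquad b^{l+1}=b^l-\hat w(S_l)P(S_l). \tag{Recovery}
$$

The denominators are positive: $s_j>0$ implies $P_j(\{j\})>0$, and $P_j(S_l)\ge\beta P_j(\{j\})$. Each step exhausts a quota, so there are at most $n$ steps. We assign the remaining frequency to the empty assortment.

**Theorem 7.2 (Nested Solution)** *Under a $\beta$-loyal random utility model, $\hat w$ is feasible for the Choice-Based LP. It uses at most $n$ nonempty assortments, which are nested, and its value is $\alpha(\beta)Z_{\mathrm S}\ge\alpha(\beta)Z_{\mathrm C}$.*

*Proof:* The sets are nested by construction, and $\sum_l\hat w(S_l)P(S_l)=\alpha(\beta)s$. This gives the objective value and the capacity constraints. It remains to show that $\sum_l\hat w(S_l)\le1$.

Offer $S_1,S_2,\ldots$ consecutively in continuous time, for durations $\hat w(S_1),\hat w(S_2),\ldots$. Let $e_j$ be the time at which the quota of $j$ is exhausted. The set offered at time $t$ is $S(t)=\{i:e_i>t\}$.

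Let $t_j=\mathbb P(U<x_j)$ and $D(t)=\{i:t_i>t\}$. For $t$ uniform on $[0,1]$, the set $D(t)$ has the distribution of $X(U)$. Lemma 7.1 therefore gives

$$
\int_0^{t_j}P_j(D(t))\,dt\ \ge\ b_j^1. \tag{8}
$$

We claim that $e_j\le t_j$ for all $j$. If not, choose a violating product $j$ with the smallest $t_j$. For $t<t_j$, any product in $S(t)\setminus D(t)$ would be a violating product with a smaller value of $t_i$. Thus $j\in S(t)\subseteq D(t)$, and so $P_j(S(t))\ge P_j(D(t))$. By (8), the quota of $j$ is exhausted by time $t_j$, a contradiction.

It follows that $\sum_l\hat w(S_l)=\max_je_j\le1$. ■

Lemma 7.1 also lets us replace the oracle in the single-shot problem by experiments, with no model to fit. Let $r_{\max}=\max_jr_j$.

**Corollary 7.3 (Purchase Observations)** *Suppose that customers choose independently under an unknown $\beta$-loyal random utility model, with $\beta$ known. For $\gamma>0$, offering adaptively chosen assortments to at most $n^2\lceil n^4/\gamma^2\rceil$ customers yields a random assortment with expected revenue at least $\alpha(\beta)z^*-\gamma r_{\max}$.*

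*Proof:* The function $\Phi=\sum_jr_jf_j$ is concave on $[0,1]^n$, and its maximum is at least $z^*$. The tight functions (6) give a supergradient that is linear in at most $n^2$ probabilities $p_j(L)$. Replace each by the indicator that a new customer offered $L\cup\{j\}$ buys $j$. The resulting estimate is unbiased and has norm at most $n^{3/2}r_{\max}$.

After $k$ steps of projected stochastic supergradient ascent, the expected error of the averaged iterate is at most the diameter times the norm bound, divided by $\sqrt k$ (Nemirovski et al. 2009). Here this is $n^2r_{\max}/\sqrt k$. Take $k=\lceil n^4/\gamma^2\rceil$ and apply Lemma 7.1. ■

## 8. A Lower Bound for Compact Formulations

We finally ask whether another compact LP could be tighter than the Sales LP. A *sales relaxation of size $L$* is a set $\mathcal Q\subseteq\mathbb R^n$ that contains every vector $P(S)$ and is the projection of a polyhedron with $L$ inequalities. It may depend on the choice model in any way, but not on the revenues. The sales constraints of our LP have this form.

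We use Theorem 1.1 of Bazzi et al. (2019). An *LP relaxation of vertex cover* on a graph consists of a linear system, a feasible point for each cover, and, for each nonnegative cost vector, an affine objective that equals the cost of each cover at its point. Their theorem gives, for infinitely many $h$, a graph on $h$ vertices on which every such relaxation with $h^{o(\log h/\log\log h)}$ inequalities has integrality gap $2-o(1)$.

**Theorem 8.1 (Compact Formulations)** *Fix a rational $\beta\in(0,1)$, a number $\delta>0$ and a polynomial $L(\cdot)$. For infinitely many $n$, there is a mixture of independent demand and $n$ MNL segments on $n$ products, satisfying (1), with the following property. For every sales relaxation $\mathcal Q$ of size at most $L(n)$, some revenue vector $r\ge0$ has*

$$
z^*<(\alpha(\beta)+\delta)\sup_{s\in\mathcal Q}r\cdot s.
$$

*Proof:* Choose a rational $\eta\in(0,1/8)$ such that

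$$
\beta+4\eta<(\alpha(\beta)+\delta)\Big(\frac{1+\beta^2}2-4\eta\Big).
$$

Take a large graph from the family of Bazzi et al., form its choice model as in Section 4, and let $\mathcal Q$ be a sales relaxation of size at most $L(2h)$.

Consider the system consisting of $s\in\mathcal Q$, the bounds $z\in[0,1]^V$, the inequalities (4), and $z_u+z_{u'}\le1$ for every edge $uu'$. Write $y=\mathbf 1-z$. By Lemma 4.2(b), this system with objective $\omega\cdot y$ is a polynomial-size LP relaxation of vertex cover. Let $\tau(\omega)$ be the minimum weight of a cover. There are then weights $\omega\ge0$ and a feasible $(s,z)$ with

$$
\tau(\omega)>(2-\eta)\,\omega\cdot y. \tag{9}
$$

We next pass to weights for which all independent sets are light, following Nemhauser and Trotter (1975). The standard fractional vertex cover LP has an optimum with values in $\{0,\frac12,1\}$. Let $V_0,V_{1/2},V_1$ be the corresponding vertex classes. Let $\omega'$ equal $\omega$ on $V_{1/2}$ and zero elsewhere.

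By complementary slackness, an optimal dual solution uses only edges between $V_0$ and $V_1$ and edges inside $V_{1/2}$, and it saturates every vertex of $V_1\cup V_{1/2}$. Summing the edge constraints for $y$ with these multipliers, separately over the two groups of edges, gives

$$
(\omega-\omega')\cdot y\ge\omega(V_1),\qquad \omega'\cdot y\ge\tfrac12\,\omega'(V).
$$

All neighbors of $V_0$ lie in $V_1$, so $\tau(\omega)\le\omega(V_1)+\tau(\omega')$. With (9), this yields $\tau(\omega')>(2-\eta)\,\omega'\cdot y$. In particular, $\omega'\ne0$. After scaling so that $\omega'(V)=1$, we have

$$
1\ \ge\ \tau(\omega')\ >\ (2-\eta)\,\omega'\cdot y\ \ge\ 1-\eta/2.
$$

Every independent set therefore has $\omega'$-weight at most $\eta/2$, while $\omega'\cdot z\ge1-1/(2-\eta)\ge(1-\eta)/2$.

Define the revenues from $\omega'$ as in Section 4. Lemma 4.2(a) gives $z^*\le\beta+4\eta$, and Lemma 4.2(c) gives $r\cdot s\ge(1+\beta^2)/2-4\eta$. The choice of $\eta$ completes the proof. ■

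## 9. Conclusions

If each product retains a share $\beta$ of its stand-alone demand, every random utility model admits the guarantee $2\beta/(1+\beta^2)$, both for assortment optimization and for the choice-based LP. Beating this constant in polynomial time would beat the factor two for vertex cover, and polynomial-size sales relaxations cannot beat it at all.

These are worst-case results, and we have not tested the algorithms numerically. Our hard instances have widely spread revenues, so the threshold under a bounded revenue ratio remains open. It also remains open for pure mixed logit models in which every segment has a large no-purchase probability, where we prove only the algorithmic bound. A further question is the threshold when one MNL segment is exempt from the loyalty condition. Its answer would place the exact result of Cao et al. (2020) and ours in a single statement.
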